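# A Short Proof of the Monotonicity Theorem for Point Rationalizability under Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of van Sloun (2025a) on games with incomplete information. Choices and parameters range over compact intervals, and each player's belief about the opponents' parameters comes from a prescribed set. The theorem assumes weakly increasing differences, unique optimal choices, an intermediate value property for mixtures of beliefs, and a lowest and a highest parameter belief. It states that the choices surviving each round of point rationalizability form a closed interval, whose endpoints are optimal for the two extreme beliefs and weakly increasing in the player's parameter. The limit set is also a closed interval with weakly increasing endpoints. We write the survivors of every round as the image of a set of beliefs under one fixed monotone function, and obtain all claims about the rounds from a single induction. The same argument gives a counterpart in which weakly increasing differences are replaced by weakly decreasing differences.

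## 1 Introduction

In a game with strategic complements, higher choices by the opponents make a higher own choice more attractive. Topkis (1979) and Vives (1990) studied the extremal equilibria of such games. Milgrom and Roberts (1990) showed that iterating best responses from the lowest and highest profiles bounds all rationalizable choices. Van Zandt and Vives (2007) ran this iteration in Bayesian games, where it preserves monotonicity in types, and Zimper (2007) used iterated best responses for strategic substitutes.

More recently, Cohen and Li (2026) obtained extremal bounds for cursed rationalizability in supermodular Bayesian games. Gossner and Veiel (2026) showed that best-response sets are intervals in finite games with concavity and increasing differences. In these Bayesian models, each type has one given belief about the opponents' types.

Van Sloun (2025a) instead allows a set of parameter beliefs, and adapts the point rationalizability of Bernheim (1984) to this setting. Theorem 1 of that paper describes the surviving sets exactly, under the four assumptions recalled in Section 3. Its proof, the only one known to us, treats the conclusions separately.[^1] A first induction shows that the sets are intervals. A second induction compares the sets of two parameter values, and obtains monotonicity of the endpoints by contradiction from seven numbered inequalities. A further argument, based on a comparative statics lemma and a threshold parameter, identifies the endpoints.

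In this paper we prove the same theorem, under the same assumptions, by finding the endpoints first. Although each round optimizes over a new set of choices, these constraints never bind. The survivors are therefore the image of the surviving beliefs under the unconstrained best-response function, which is monotone and the same in every round. A monotone function sends the lowest and highest belief to the lowest and highest point of the image. This one observation shows that the endpoints exist, gives their formula, and shows that they increase with the parameter. The second induction and the threshold construction are no longer needed.

The tools are known. Monotonicity of the best response is a special case of Topkis (1978) and is Lemma 2 of van Sloun (2025a). Apt (2007) showed in general that constrained and unconstrained elimination agree when best responses exist. Carrying monotone extremal strategies through an induction is the method of Van Zandt and Vives (2007). Comparing beliefs with the two extreme ones, and mixing beliefs to fill the interval, are both steps of van Sloun's proof. Our contribution is the shorter route through these ideas, and we prove each fact that we use.

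Section 2 sets up the model and Section 3 states the results. Section 4 applies them to two duopolies, and Section 5 comments on the assumptions. The proofs are in the appendix.

[^1]: All comparisons are with the arXiv version. We have not consulted the later doctoral thesis (van Sloun, 2025b).

## 2 Point Rationalizability under Incomplete Information

### 2.1 Games and Beliefs

The model is that of van Sloun (2025a). There are finitely many players. Player $i$ has a choice set $C_i=[\underline c_i,\bar c_i]$, a parameter set $\Theta_i=[\underline\theta_i,\bar\theta_i]$ and a utility function $u_i:\Theta_i\times C_i\times C_{-i}\to\mathbb R$.

**Definition 1.** A *parameter belief* of player $i$ is an element $f_i=(f_{ij})_{j\ne i}$ of a given set $M_i$, where $f_{ij}$ is a probability density on $\Theta_j$. A *choice belief* is a family $\beta_i=(\beta_{ij})_{j\ne i}$ of measurable functions $\beta_{ij}:\Theta_j\to C_j$. We call $\mu=(\beta_i,f_i)$ a *belief pair*. The expected utility of $c_i$ is
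$$U_i(\theta_i,c_i,\mu)=\int_{\Theta_{-i}}u_i\big(\theta_i,c_i,(\beta_{ij}(\theta_j))_{j\ne i}\big)\prod_{j\ne i}f_{ij}(\theta_j)\,d\theta_{-i}.$$

As in the original model, these integrals are taken to exist and to be finite.

**Definition 2.** A choice is *optimal in* $A\subseteq C_i$ for $(\theta_i,\mu)$ if it belongs to $A$ and maximizes $U_i(\theta_i,\cdot,\mu)$ over $A$. It is *optimal* if it is optimal in $C_i$.

### 2.2 The Elimination Procedure

**Definition 3.** Set $P_i^0(\theta_i)=C_i$. Given the sets of round $k\ge0$, let
$$B_i^k=\{(\beta_i,f_i):\ f_i\in M_i\text{ and }\beta_{ij}(\theta_j)\in P_j^k(\theta_j)\text{ for all }j\ne i,\ \theta_j\in\Theta_j\},$$
$$P_i^{k+1}(\theta_i)=\{c_i:\ c_i\text{ is optimal in }P_i^k(\theta_i)\text{ for }(\theta_i,\mu)\text{ for some }\mu\in B_i^k\}.$$
The *point rationalizable* choices at $\theta_i$ are those in $P_i(\theta_i)=\bigcap_k P_i^k(\theta_i)$.

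By construction the sets $P_i^k(\theta_i)$ shrink as $k$ grows, and hence so do the sets $B_i^k$.

### 2.3 Ordering Beliefs

We write $f_{ij}[E]$ for the probability that the density $f_{ij}$ gives to an event $E$. Both orders below are first-order stochastic dominance, the first for parameters and the second for the induced choices.

**Definition 4.** We write $f_i\le f_i'$ if $f_{ij}[\theta_j\ge t]\le f'_{ij}[\theta_j\ge t]$ for all $j\ne i$ and $t\in\Theta_j$. We write $(\beta_i,f_i)\le(\beta_i',f_i')$ if
$$f_{ij}[\beta_{ij}\ge c]\le f'_{ij}[\beta'_{ij}\ge c]\qquad\text{for all }j\ne i\text{ and }c\in C_j.$$

## 3 Monotonicity Results

The following are van Sloun's four assumptions. Each is imposed on every player $i$.

**Assumption 1** (weakly increasing differences). If $\theta_i\le\theta_i'$, $\mu\le\mu'$ and $c_i\le c_i'$, then
$$U_i(\theta_i,c_i',\mu)-U_i(\theta_i,c_i,\mu)\le U_i(\theta_i',c_i',\mu')-U_i(\theta_i',c_i,\mu').$$

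**Assumption 2** (unique optimum). Every $(\theta_i,\mu)$ has exactly one optimal choice. We denote it by $b_i(\theta_i,\mu)$.

**Assumption 3** (intermediate values). If $b_i(\theta_i,\mu)<c_i<b_i(\theta_i,\mu')$, then for some $\lambda\in[0,1]$ the pointwise mixture $\mu''=(1-\lambda)\mu+\lambda\mu'$ is a belief pair with $b_i(\theta_i,\mu'')=c_i$.

**Assumption 4** (extreme parameter beliefs). There are $\underline f_i,\bar f_i\in M_i$ with $\underline f_i\le f_i\le\bar f_i$ for all $f_i\in M_i$.

In Assumption 3 the mixed parameter belief lies in $M_i$, as every parameter belief does. The original proof uses this too, and Section 5 shows that the theorem would be false without it.

We need two facts about $b_i$. The first is that it is monotone.

**Lemma 1.** *Under Assumptions 1 and 2, if $\theta_i\le\theta_i'$ and $\mu\le\mu'$, then $b_i(\theta_i,\mu)\le b_i(\theta_i',\mu')$.*

The second is that it describes every round of the procedure.

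**Lemma 2.** *Under Assumption 2, for every $k\ge0$ and $\mu\in B_i^k$, the only choice optimal in $P_i^k(\theta_i)$ for $(\theta_i,\mu)$ is $b_i(\theta_i,\mu)$. Consequently,*
$$P_i^{k+1}(\theta_i)=\{b_i(\theta_i,\mu):\mu\in B_i^k\}.$$

We can now state van Sloun's theorem. We write $h$ for upper endpoints, and abbreviate $l_{-i}^k=(l_j^k)_{j\ne i}$ and $h_{-i}^k=(h_j^k)_{j\ne i}$.

**Theorem 1.** *Under Assumptions 1–4, the following hold for every player $i$.*

*(a) For each $k\ge0$ there are weakly increasing functions $l_i^k\le h_i^k$ on $\Theta_i$ such that $P_i^k(\theta_i)=[l_i^k(\theta_i),h_i^k(\theta_i)]$ for all $\theta_i$.*

*(b) For each $k\ge0$ and all $\theta_i$,*
$$l_i^{k+1}(\theta_i)=b_i\big(\theta_i,(l_{-i}^k,\underline f_i)\big),\qquad h_i^{k+1}(\theta_i)=b_i\big(\theta_i,(h_{-i}^k,\bar f_i)\big).$$
*Each of these is also the only choice optimal in $P_i^k(\theta_i)$ for $\theta_i$ and the indicated belief pair.*

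*(c) The limits $l_i=\lim_k l_i^k$ and $h_i=\lim_k h_i^k$ exist, are weakly increasing, and satisfy $P_i(\theta_i)=[l_i(\theta_i),h_i(\theta_i)]\neq\emptyset$ for all $\theta_i$.*

We say that player $i$ has *weakly decreasing differences* if the displayed inequality in Assumption 1 is reversed. Van Sloun uses this case in a Cournot example, but states the theorem only for increasing differences. Our proof covers it as well.

**Theorem 2.** *Suppose that Assumptions 2–4 hold and that every player has weakly decreasing differences. Then the conclusions of Theorem 1 hold with "weakly decreasing" in place of "weakly increasing", and with the formulas in (b) replaced by*
$$l_i^{k+1}(\theta_i)=b_i\big(\theta_i,(h_{-i}^k,\underline f_i)\big),\qquad h_i^{k+1}(\theta_i)=b_i\big(\theta_i,(l_{-i}^k,\bar f_i)\big).$$

## 4 Applications

We recover the solutions of van Sloun's two duopoly examples, under parameter restrictions that keep the first-order conditions valid. In both, $M_i$ consists of the densities that are constant on each half of $\Theta_j$. Assumption 4 then holds, with $\underline f_i$ uniform on the lower half and $\bar f_i$ uniform on the upper half.

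Let $m$ be the opponent's expected choice under a belief pair. It is weakly increasing in the belief pair and is a polynomial in $\lambda$ along a mixture. In both examples $b_i$ is affine in $m$. Since $M_i$ is convex, Assumption 3 follows from the intermediate value theorem.

### 4.1 Bertrand Competition

Let $u_i=(p_i-\theta_i)(a-p_i+p_j)$, with $\Theta_i=[0,\phi]$, $C_i=[0,\bar p]$, $a,\phi>0$ and $\bar p\ge a+\phi$. Raising the price from $p$ to $p'$ changes expected profit by $(p'-p)(a+\theta_i+m-p-p')$, so Assumption 1 holds. The unique optimum is $b_i=(a+\theta_i+m)/2$.

By Theorem 1(b), for $k\ge1$ the endpoints are $\theta_i/2+x_k$ and $\theta_i/2+y_k$, where
$$x_{k+1}=\tfrac12\big(a+\tfrac{\phi}{8}+x_k\big),\qquad y_{k+1}=\tfrac12\big(a+\tfrac{3\phi}{8}+y_k\big).$$
Taking limits gives
$$P_i(\theta_i)=\Big[a+\tfrac{\phi}{8}+\tfrac{\theta_i}{2},\ a+\tfrac{3\phi}{8}+\tfrac{\theta_i}{2}\Big].$$

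### 4.2 Cournot Competition

Let $u_i=(A-\theta_i(q_i+q_j))q_i$, where $A>0$ is the demand intercept net of marginal cost. Take $\Theta_i=[\underline\phi,\bar\phi]$ and $C_i=[0,\bar q]$, with $0<\underline\phi<\bar\phi$ and $A/(2\underline\phi)\le\bar q\le A/\bar\phi$. Raising output from $q$ to $q'$ changes expected profit by $(q'-q)(A-\theta_i(q+q'+m))$, so differences are weakly decreasing. The unique optimum is $b_i=A/(2\theta_i)-m/2$.

Let $r$ and $s$ be the means of $A/(2\theta_j)$ under $\underline f_i$ and $\bar f_i$. By Theorem 2, for $k\ge1$ the lower and upper endpoints are $A/(2\theta_i)-x_k$ and $A/(2\theta_i)-y_k$, where $x_{k+1}=(r-y_k)/2$ and $y_{k+1}=(s-x_k)/2$. This recursion is a contraction, and its fixed point gives
$$P_i(\theta_i)=\Big[\frac{A}{2\theta_i}-\frac{2r-s}{3},\ \frac{A}{2\theta_i}-\frac{2s-r}{3}\Big].$$

## 5 Discussion and Conclusion

Besides being shorter, the proof settles three points that the original argument passes over.

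- Assumptions 2 and 3 concern optimality in $C_i$, whereas the procedure uses optimality in $P_i^k(\theta_i)$. Lemma 2 connects the two.
- A bounded convex set need not contain its endpoints. Here the endpoints are constructed as surviving choices.
- A monotone choice belief may jump over a given value. We never need a parameter at which that value is attained.

The mixture in Assumption 3 must belong to $M_i$. To see this, take two players with $C_i=\Theta_i=[0,1]$, $u_1=-(c_1-c_2)^2$ and $u_2=-(c_2-\theta_2)^2$. Let $M_2$ be a singleton, and let $M_1$ contain only the uniform densities on $[0,\frac12]$ and $[\frac12,1]$. Assumptions 1, 2 and 4 hold, and Assumption 3 would hold if mixtures outside $M_1$ were allowed. But $P_2^1(\theta_2)=\{\theta_2\}$, so $P_1^2(\theta_1)=\{\frac14,\frac34\}$, which is not an interval.

Finally, van Sloun derives Assumption 1 from conditions on $u_i$ that include vanishing third cross-derivatives, and asks whether that restriction can be relaxed. The standard quantile coupling removes it. Suppose that $u_i$ is bounded and Borel, and that for all $c_i\le c_i'$ the difference
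$$D(\theta_i,c_{-i})=u_i(\theta_i,c_i',c_{-i})-u_i(\theta_i,c_i,c_{-i})$$
is weakly increasing in $(\theta_i,c_{-i})$. If $\mu\le\mu'$, the quantile functions of opponent $j$'s choice under $\mu$ and $\mu'$ satisfy $Q_j\le Q_j'$. For independent uniform variables $V_j$ on $(0,1)$ and $\theta_i\le\theta_i'$, we then have
$$D\big(\theta_i,(Q_j(V_j))_{j\ne i}\big)\le D\big(\theta_i',(Q_j'(V_j))_{j\ne i}\big).$$
Taking expectations gives Assumption 1.

## 6 Appendix

### Proof of Lemma 1

Let $c=b_i(\theta_i,\mu)$ and $c'=b_i(\theta_i',\mu')$. If $c'<c$, Assumptions 2 and 1 give
$$0<U_i(\theta_i,c,\mu)-U_i(\theta_i,c',\mu)\le U_i(\theta_i',c,\mu')-U_i(\theta_i',c',\mu'),$$
which contradicts the optimality of $c'$. ∎

### Proof of Lemma 2

The choice $b_i(\theta_i,\mu)$ is the unique optimum in every subset of $C_i$ that contains it. Since $\mu\in B_i^k\subseteq\dots\subseteq B_i^0$, none of the first $k$ rounds removes it. It therefore lies in $P_i^k(\theta_i)$ and is the unique optimum there. The formula for $P_i^{k+1}(\theta_i)$ now follows from Definition 3. ∎

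### Proof of Theorem 1

Statement (a) holds for $k=0$, with constant endpoints. Assume that it holds at $k$ for all players, and fix $i$. The functions $l_j^k$ and $h_j^k$ are monotone, hence measurable, so the pairs $\underline\mu=(l_{-i}^k,\underline f_i)$ and $\bar\mu=(h_{-i}^k,\bar f_i)$ belong to $B_i^k$.

Every $\mu=(\beta_i,f_i)\in B_i^k$ satisfies $\underline\mu\le\mu\le\bar\mu$, because for all $j\ne i$ and $c\in C_j$,
$$\underline f_{ij}[l_j^k\ge c]\le f_{ij}[l_j^k\ge c]\le f_{ij}[\beta_{ij}\ge c]\le f_{ij}[h_j^k\ge c]\le\bar f_{ij}[h_j^k\ge c].\tag{1}$$
The inner inequalities hold since $l_j^k\le\beta_{ij}\le h_j^k$. The outer ones are Assumption 4: by monotonicity, each of the events $\{l_j^k\ge c\}$ and $\{h_j^k\ge c\}$ has the form $[t,\bar\theta_j]$ up to one point.

By Lemmas 1 and 2, the set $P_i^{k+1}(\theta_i)$ thus has least element $b_i(\theta_i,\underline\mu)$ and greatest element $b_i(\theta_i,\bar\mu)$. Both are weakly increasing in $\theta_i$ by Lemma 1, since $\underline\mu$ and $\bar\mu$ do not depend on $\theta_i$.

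By Assumption 3, any choice strictly between them is optimal for a belief pair that mixes $\underline\mu$ and $\bar\mu$. This pair lies in $B_i^k$, because the sets $P_j^k(\theta_j)$ are intervals, so the choice lies in $P_i^{k+1}(\theta_i)$ by Lemma 2. This proves (a) at $k+1$ and the formulas in (b). The last sentence of (b) is Lemma 2.

For (c), nested nonempty compact intervals intersect in the nonempty closed interval between the limits of their endpoints, and pointwise limits of weakly increasing functions are weakly increasing. ∎

### Proof of Theorem 2

Let $\theta_i\le\theta_i'$ and $\mu\le\mu'$, and put $c=b_i(\theta_i,\mu)$ and $c'=b_i(\theta_i',\mu')$. If $c<c'$, then
$$0<U_i(\theta_i',c',\mu')-U_i(\theta_i',c,\mu')\le U_i(\theta_i,c',\mu)-U_i(\theta_i,c,\mu),$$
which contradicts the optimality of $c$. So $b_i$ is weakly decreasing in $(\theta_i,\mu)$. Lemma 2 is unaffected.

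Now repeat the induction above with weakly decreasing $l_j^k$ and $h_j^k$. The events $\{l_j^k\ge c\}$ and $\{h_j^k\ge c\}$ have the form $[\underline\theta_j,t]$ up to one point, so (1) holds with $\underline f_{ij}$ and $\bar f_{ij}$ interchanged. Hence
$$(l_{-i}^k,\bar f_i)\le\mu\le(h_{-i}^k,\underline f_i)\qquad\text{for all }\mu\in B_i^k.$$
Since $b_i$ reverses the order, the right-hand pair gives the least element of $P_i^{k+1}(\theta_i)$ and the left-hand pair gives the greatest. Both elements are weakly decreasing in $\theta_i$. The use of Assumption 3 and the passage to the limit are unchanged. ∎
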